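# Semiparametric additive isotonic regression with dependent covariates: sharp risk bounds and the critical exponent 5/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much dependence among the covariates the least squares estimator can tolerate in the semiparametric additive isotonic regression model. The number of covariates is fixed, the errors are sub-Gaussian, and risk is measured by squared error at the design points. For every design without ties and every regression function in the model, we determine the risk up to a constant factor. Its order is the supremum, over all candidate fits, of the total oracle risk of the candidate's components minus its squared distance from the truth.

We then consider a bounded regression function, a bounded linear part, and a random design whose copula density lies in a ball of $L_p$, $p>1$, of radius greater than one. The mean squared error is $O(n^{-\min\{2/3,\,p-1\}})$, with no logarithmic factor and no lower bound on the density. For two or more components and Gaussian errors this rate is minimax, so the cube-root rate holds throughout the ball if and only if $p\ge 5/3$. For each $p<5/3$, least squares misses the cube-root rate at every regression function under one fixed design with a positive density in $L_p$.

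*Keywords:* Isotonic regression; Additive regression; Semiparametric model; Concurvity; Oracle risk; Lower bound

## 1. Introduction

The semiparametric additive isotonic regression model is

$$Y=X'\beta+H(W)+\varepsilon,\qquad H(W)=\sum_{j=1}^J h_j(W_j), \tag{1.1}$$

where $(X,W)\in\mathbb R^d\times\mathbb R^J$ and each $h_j$ is nondecreasing. Its nonparametric version goes back to Bacchetti (1989). An attraction of the model is that it can be fitted by least squares without a tuning parameter.

Mammen and Yu (2007) showed, for $d=0$, that each component is estimated as well as if the others were known. They assumed a design density bounded away from zero and infinity. Cheng (2009) included the linear part and obtained this oracle property together with the asymptotic normality of $\hat\beta_n$. His theorem assumes that the coordinates of $W$ are pairwise independent, and he raised the problem of relaxing that assumption. Both papers start from the global rate $O_P(n^{-1/3}\log n)$, and both use a lower bound on the joint density in their proofs.

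Some restriction on the design is necessary. If $W_2=-W_1$, then $h_1(W_1)+h_2(W_2)$ can interpolate any data set without ties. This is an extreme case of the *concurvity* of Buja et al. (1989). In this paper we determine what happens to the global risk between independence and interpolation.

Chen and Samworth (2016) proved consistency for shape-constrained additive models. Lattice designs, in which the problem separates into univariate ones, are treated by Guntuboyina and Sen (2018) and Ren (2026). Sadhanala and Tibshirani (2019) obtained rates for additive estimators with a total variation penalty, and Ferrere et al. (2026) studied smooth additive functions under dependent designs. For a single monotone function, Zhang (2002) gave risk bounds that depend on the true function, and Shang (2026) gave matching instance-specific upper and lower bounds. Chatterjee (2014) expressed the error of any convex least squares problem through a localized Gaussian width. To our knowledge, this width has not been evaluated for (1.1) under a general design, and no sharp limit on the permissible dependence is known.

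Section 2.1 gives a formula for the order of the risk, valid for sub-Gaussian errors and every design without ties. It involves only univariate oracle risks and distances, and it has an equivalent deterministic form. Section 2.2 applies the formula to bounded regression functions under random designs. The mean squared error is $O(n^{-2/3})$ as soon as the copula density belongs to $L_{5/3}$, even if that density is unbounded and vanishes on open sets. Section 3 shows that the exponent $5/3$ cannot be lowered for any $J\ge2$, and gives the matching lower bounds below it. Section 4 discusses the limits of these results. Proofs are in Appendix A.

## 2. Main results

### 2.1. Risk under an arbitrary design

In this subsection the design $(X_i,W_i)$, $1\le i\le n$, is fixed. We assume that it has no ties, meaning that $W_{1j},\dots,W_{nj}$ are distinct for each $j$. We identify $h_j$ with its values at the ordered points $W_{(1)j}<\dots<W_{(n)j}$. Thus $h_j$ belongs to the cone $\mathcal M$ of nondecreasing vectors in $\mathbb R^n$.

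Let $\mathscr B$ be either $\mathbb R^d$ or a compact convex subset of it, where $d=0$ is allowed. Put

$$f_{\beta,h}=\Big(X_i'\beta+\sum_j h_j(W_{ij})\Big)_{i\le n},\qquad \mathcal K=\{f_{\beta,h}:\beta\in\mathscr B,\ h\in\mathcal M^J\}.$$

The set $\mathcal K$ is closed and convex. We observe $Y=f_0+\varepsilon$ with $f_0=f_{\beta_0,h_0}\in\mathcal K$. The least squares fit $\hat f$ is the projection of $Y$ onto $\mathcal K$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_n^2=\|\cdot\|^2/n$, and we assume the following.

**S1.** The errors are i.i.d. and independent of the design, with mean zero and variance $\sigma^2>0$. Moreover, $Ee^{t\varepsilon_i}\le e^{\tau^2\sigma^2t^2/2}$ for all real $t$.

Define the risk, and the oracle risk of a single component $g\in\mathcal M$, by

$$R(f_0)=E\|\hat f-f_0\|^2,\qquad R^{\rm or}(g)=E\|\Pi_{\mathcal M}(g+\varepsilon)-g\|^2,$$

where $\Pi$ denotes projection.

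A *block* is a set $I=\{(l-1)2^s+1,\dots,l2^s\}$ contained in $\{1,\dots,n\}$, with integers $l\ge1$ and $s\ge0$. For $g\in\mathcal M$, put $g(0)=-\infty$ and

$$\nu_g(I)=g(\max I)-g(\min I-1),\qquad \kappa(g)=\#\{I:\ \nu_g(I)>\sigma|I|^{-1/2}\}.$$

Thus $\kappa(g)$ counts the blocks over which $g$ rises by more than the standard error of the block mean. For $a>0$, let

$$\Psi_a=\sup_{\beta\in\mathscr B,\,h\in\mathcal M^J}\Big\{\sigma^2\sum_{j=1}^J\kappa(h_j)-a\|f_{\beta,h}-f_0\|^2\Big\}.$$

**Theorem 1.** *Suppose that S1 holds. For every $n$, every design without ties and every $f_0\in\mathcal K$,*

$$R(f_0)\asymp\sup_{\beta\in\mathscr B,\,h\in\mathcal M^J}\Big\{\sum_{j=1}^J R^{\rm or}(h_j)-\|f_{\beta,h}-f_0\|^2\Big\}, \tag{2.1}$$

*and, for every $a>0$,*

$$R(f_0)\asymp\Psi_a. \tag{2.2}$$

*The constants depend only on $(J,d,\tau)$ and, in (2.2), on $a$.*

Taking the true parameters in (2.1) shows that least squares never improves on the sum of the oracle risks by more than a constant factor. The formula also identifies the only way in which it can do much worse. There must be components that are much harder to estimate than the true ones, but whose combined fit is close to $f_0$. The design enters (2.1) only through this distance. No identifiability is required.

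### 2.2. Rate of convergence under dependence

From now on $J\ge2$, and the $(X_i,W_i)$ are i.i.d. Each $W_j$ has a continuous distribution, which we transform to be uniform on $[0,1]$. The law $P$ of $W$ is then a copula. We impose two further conditions.

**S2.** $X\in[-1,1]^d$, the set $\mathscr B$ is compact and convex, and $|H_0(W)|\le V$ almost surely.

**S3.** For some $\theta\in(0,1]$, $p>1$ and $M<\infty$, we have $P\ge\theta Q$, where $Q$ is a probability measure with uniform marginals and a density $\varphi$ satisfying $\int\varphi^p\le M$.

Condition S2 bounds only the sum $H_0$. Its components may be arbitrarily large, and the estimator does not use $V$.

The main case of S3 is $P=Q$. With $p=5/3$, this case includes every nondegenerate bivariate Gaussian copula. It also includes the bivariate Clayton copulas with positive parameter and their reflections. Taking $Q$ uniform shows that S3 covers every copula density bounded away from zero, and that it permits a singular part.

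**Theorem 2.** *Suppose that S1–S3 hold. Then*

$$E\|\hat f-f_0\|_n^2\le C\,n^{-\min\{2/3,\ p-1\}}, \tag{2.3}$$

*where $C$ depends only on $J,d,\mathscr B,\sigma,\tau,V,\theta,p$ and $M$.*

The exponent can be understood as follows. Suppose that a candidate component spends fractions $\pi_t$ of the sample in the ranges $[t,t+1)$, $t\in\mathbb Z$. Its complexity $\kappa$ is then at most of order $n^{1/3}\sum_t\pi_t^{1/3}$. If the components have a bounded sum, their large excursions must cancel, and cancellation forces dependence. Lemma A.6 shows that a bound on $\int\varphi^p$ gives a bound on $\sum_t\pi_t^{2-p}$. The two exponents agree at $p=5/3$.

Theorem 2 also has a consequence for the linear part.

**Corollary 1.** *Suppose that S1–S3 hold with $p>3/2$, and that $\beta_0$ is interior to $\mathscr B$. Assume that $E(X|W)=\sum_j\zeta_j(W_j)$, where for some $C_\zeta<\infty$*

$$\|\zeta_j(w)-\zeta_j(w')\|\le C_\zeta|h_{0j}(w)-h_{0j}(w')|\quad\text{for all }j,w,w'.$$

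*If $\Sigma=E(X-E(X|W))^{\otimes2}$ is positive definite, then*

$$\sqrt n(\hat\beta_n-\beta_0)\xrightarrow{\rm d}N(0,\sigma^2\Sigma^{-1}).$$

The condition on $\zeta_j$ holds if $\zeta_j$ is Lipschitz and the slope of $h_{0j}$ is bounded away from zero.

## 3. Lower bounds and examples

Partition $[0,1)$ into intervals $\Delta_k$. Choose one of them with probability equal to its length, and draw $W_1$ and $1-W_2$ independently and uniformly from it. Let the other coordinates be independent and uniform. This design has uniform marginals, and its density satisfies

$$\int\varphi^p=\sum_k|\Delta_k|^{2-p}. \tag{3.1}$$

Every function of the chosen index can be fitted by $h_1+h_2$. Each occupied interval therefore costs a degree of freedom. These designs, and a perturbation of them, show that Theorem 2 cannot be improved.

**Theorem 3.** *Let $J\ge2$ and $M>1$, and suppose that S1 holds. The following statements hold for all large $n$, with $c>0$ independent of $n$ and $f_0$.*

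(i) *For $1<p<2$ there is a copula, depending on $n$, with $\int\varphi^p\le M$, under which*

$$E\|\hat f-f_0\|_n^2\ge c\,n^{1-p}\quad\text{for every regression function in the model.}$$

(ii) *For $1<p<2$ there is a single copula whose density belongs to $L_p$ and is bounded away from zero and infinity on compact subsets of $(0,1)^J$, under which*

$$E\|\hat f-f_0\|_n^2\ge c\,n^{1-p}(\log n)^{-2}\quad\text{for every regression function in the model.}$$

(iii) *Let the errors be Gaussian, and let $p>1$ and $V>0$. There is a copula, depending on $n$, with $\int\varphi^p\le M$, such that*

$$\inf_{\tilde f}\ \sup_{H_0:\,|H_0(W)|\le V}E\|\tilde f-f_0\|_n^2\ge c\,n^{-\min\{2/3,\ p-1\}}.$$

*The supremum is over additive isotonic $H_0$. The infimum is over all estimators, which may use $\beta_0$ and the design law.*

By part (iii), least squares with Gaussian errors is minimax rate optimal over the class in Theorem 2, without knowledge of $p$. In part (ii) the density is positive, so the components of $H_0$ are identifiable up to constants. For $p<5/3$ the cube-root rate nevertheless fails, even when the true components are linear and strictly increasing. If $3/2<p<5/3$, Corollary 1 shows that $\hat\beta_n$ can remain asymptotically normal under that same design.

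**Remark 3.1.** Suppose that a bound on the range of each true component is known and is imposed on the estimator. Lemmas A.1(b) and A.2 then give the rate $n^{-2/3}$ for every design without ties. This is in line with the results of Sadhanala and Tibshirani (2019) for penalized estimators. For bounded components, parts (i) and (ii) therefore measure the price of dispensing with a tuning parameter.

## 4. Discussion

Theorem 1 reduces the risk of the additive estimator to univariate oracle risks. Theorems 2 and 3 locate, on the $L_p$ scale, the point at which dependence destroys the cube-root rate. That point is the same for every fixed $J\ge2$.

Our results concern squared error at the design points, and S1 is stronger than the sub-exponential condition of Cheng (2009). Condition S3 neither implies nor is implied by pairwise independence. We have not determined the weakest design condition for the pointwise oracle limit law, and we do not claim that $3/2$ is sharp in Corollary 1. It would also be useful to allow ties and a growing number of components.

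## Appendix A. Proofs

By rescaling we take $\sigma=1$. The constants $C$ and $c$ may change from line to line.

Call a block *$\lambda$-active* for $g$ if $\nu_g(I)>\lambda|I|^{-1/2}$, and *active* if this holds with $\lambda=1$. The maximal blocks, called *roots*, partition $\{1,\dots,n\}$. There are at most $\lfloor\log_2n\rfloor+1$ roots. Exactly $\lfloor\log_2n\rfloor+1$ blocks contain the point $1$, and all of them are active. Hence the number of roots is at most $\kappa(g)$, and $1\le\kappa(g)\le2n$.

We first give five auxiliary lemmas.

**Lemma A.1.** *Let $g\in\mathcal M$.*

(a) *For $0<\lambda\le1$ there is a partition into at most $C\lambda^{-2/3}\kappa(g)$ blocks $I$, on each of which $g$ oscillates by at most $\lambda|I|^{-1/2}$.*

(b) *If $n_t=\#\{i:\lfloor g(i)\rfloor=t\}$, then $\kappa(g)\le C\sum_tn_t^{1/3}$.*

**Proof.** (a) A maximal inactive block is a root or a half of an active block, so there are at most $3\kappa(g)$ of them. Within such a block $I$, at most $\min\{2^s,2^{-s/2}/\lambda\}$ blocks of length $2^{-s}|I|$ are $\lambda$-active. Summing over $s$ shows that the total number of $\lambda$-active blocks is at most $C\lambda^{-2/3}\kappa(g)$. Starting from the roots, keep halving every $\lambda$-active block that is not a singleton. The resulting partition has the required properties.

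(b) Fix a block length $\ell$, and consider the runs on which $\lfloor g\rfloor$ is constant. At most $\sum_{t:n_t<\ell}n_t/\ell$ blocks are covered by runs shorter than $\ell$.

Now take a run with $n_t\ge\ell$. At most two blocks contain one of its endpoints. The other blocks meeting the run lie inside it and have total rise less than one. At most $\min\{\sqrt\ell,n_t/\ell\}$ of them are active.

Thus at most $3\sum_t\min\{\sqrt\ell,n_t/\ell\}$ blocks of length $\ell$ are active. Summing over dyadic $\ell$ proves the claim. □

**Lemma A.2.** *Let the $\varepsilon_i$ be independent with $Ee^{t\varepsilon_i}\le e^{\tau^2t^2/2}$ for all $t$. For each $k\ge1$ and $0<\lambda\le1$ there is a random variable $\Xi$ with $E\Xi^2\le C(J,d,\tau)$ such that*

$$|\langle\varepsilon,f-f_0\rangle|\le\Xi\big(\lambda^{-1/3}\sqrt k\,\|f-f_0\|+\lambda^{1/3}k\big)$$

*for all $f=f_{\beta,h}$ with $\sum_j\kappa(h_j)\le k$.*

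**Proof.** Apply Lemma A.1(a) to each $h_j$. The $J$ partitions have at most $N=\lceil C\lambda^{-2/3}k\rceil$ pieces in total. Recording, in depth-first order, whether each visited block is halved gives a prefix-free code of length at most $2N$. Hence there are at most $4^N$ possible tuples of partitions.

On each piece, replace $h_j$ by its value at the left endpoint. This gives a decomposition $f=\bar f+u$ with $\|u\|\le\lambda\sqrt{JN}$.

The vector $\bar f-f_0$ lies in one of at most $4^N$ deterministic subspaces, each of dimension at most $N+d+1$. Take a $1/2$-net, of size at most $5^{N+d+1}$, of the unit sphere of each. The sub-Gaussian maximal inequality gives

$$|\langle\varepsilon,\bar f-f_0\rangle|\le\Xi_1\sqrt N\big(\|f-f_0\|+\lambda\sqrt{JN}\big),\qquad E\Xi_1^2\le C.$$

For a block $I$ in the $j$-th ordering, let $\xi_{j,I}$ be $|I|^{-1/2}$ times the largest absolute sum of errors over a terminal segment of $I$. Summation by parts gives $|\langle\varepsilon,u\rangle|\le\lambda\sum_j\sum_I\xi_{j,I}$, where $I$ runs over the pieces.

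Doob's inequality gives $P(\xi_{j,I}>x)\le2e^{-x^2/(2\tau^2)}$, so $Ee^{\xi_{j,I}}\le C$. For fixed $j$, these variables are independent over disjoint blocks. The maximum of $\sum_I\xi_{j,I}$ over partitions with at most $N$ pieces therefore has exponential moment at most $(4C)^N$, and hence $L_2$ norm at most $CN$. Thus $|\langle\varepsilon,u\rangle|\le\Xi_2\lambda N$ with $E\Xi_2^2\le C$. Substituting the value of $N$ completes the proof. □

**Lemma A.3.** *Under S1, for each $g\in\mathcal M$ there is a random vector $v$ such that $g+v\in\mathcal M$, $\|v\|^2\le\kappa(g)$ and $E\langle\varepsilon,v\rangle\ge c(\tau)\kappa(g)$.*

**Proof.** For each active block $I$, choose a nonnegative vector $m_I$ supported on $I$, with total mass $\frac14|I|^{-1/2}$, so that

$$\sum_Im_I(i)\le g(i)-g(i-1)\quad\text{for all }i.$$

This can be done from the largest blocks downwards. Indeed, $I$ and the blocks containing it together require at most

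$$\tfrac14|I|^{-1/2}\sum_{s\ge0}2^{-s/2}<|I|^{-1/2}<\nu_g(I).$$

Let $v=\sum_Iv_I$, where $v_I$ vanishes outside $I$ and

$$v_I(i)=\tfrac14|I|^{-1/2}\,1\Big\{\sum_{l\in I}\varepsilon_l>0\Big\}-\sum_{l\le i}m_I(l),\qquad i\in I.$$

For all $i\ge2$ we have $v_I(i)-v_I(i-1)\ge-m_I(i)$. Hence $g+v\in\mathcal M$. Since $|v_I|\le\frac14|I|^{-1/2}$,

$$\|v\|^2\le\frac2{16}\sum_{I\ \rm active}\ \sum_{I'\supseteq I}(|I|/|I'|)^{1/2}\le\kappa(g).$$

Finally, $E\langle\varepsilon,v_I\rangle=\frac18|I|^{-1/2}E|\sum_{l\in I}\varepsilon_l|$. This is at least $c(\tau)$ by Hölder's inequality, because the normalized sum has variance one and a bounded fourth moment. □

**Lemma A.4.** *Let $0<q<1$. Let $\pi$ and $g$ be finitely supported nonnegative functions on $\mathbb Z$, each of total mass at most one. Suppose that*

$$\pi\le g+3^{-J}\pi^{*J},\qquad\sum_tg(t)^q\le B,$$

*where $*$ denotes convolution. Then $\sum_t\pi(t)^q\le C(q,B)$.*

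**Proof.** Put $\pi^{(0)}=0$ and $\pi^{(r+1)}=g+3^{-J}(\pi^{(r)})^{*J}$. Then

$$(\pi-\pi^{(r+1)})_+\le3^{-J}\big[\pi^{*J}-(\pi\wedge\pi^{(r)})^{*J}\big].$$

At each step the mass of $(\pi-\pi^{(r)})_+$ is therefore multiplied by at most $J3^{-J}<1$, so it tends to zero.

Also, $\pi^{(r)}$ is the convolution polynomial $F_r(g)$, where $F_0=0$ and $F_{r+1}(z)=z+3^{-J}F_r(z)^J$. These polynomials have nonnegative coefficients and no constant term, and $F_r(2)\le3$ by induction. It follows that

$$\pi\le3\sum_{k\ge1}2^{-k}g^{*k}. \tag{A.1}$$

A Poisson variable $N$ with mean $x$ satisfies $\sum_lP(N=l)^q\le\exp(C_qx^q)$. For $x\le1$, the sum is at most $1+x^q\sum_{l\ge1}(l!)^{-q}$. For $x>1$, Hölder's inequality bounds it by

$$(Ee^{N/x})^q\Big(\sum_{l\ge0}e^{-lq/((1-q)x)}\Big)^{1-q}\le C_qx^{1-q}.$$

Let $N_t$ be independent Poisson variables with means $kg(t)$. The law of $\sum_ttN_t$ is

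$$e^{-k\sum_tg(t)}\sum_{l\ge0}\frac{k^l}{l!}g^{*l}\ \ge\ \frac{g^{*k}}{e\sqrt k}.$$

Merging outcomes cannot increase the sum of the $q$-th powers of their probabilities. Therefore

$$\sum_t\big(g^{*k}(t)\big)^q\le(e\sqrt k)^q\prod_t\sum_lP(N_t=l)^q\le(e\sqrt k)^q\exp(C_qBk^q).$$

Since $q<1$, the last expression is summable against $2^{-kq}$. The lemma follows from (A.1). □

**Lemma A.5.** *Let $\mathcal C$ be a finite class of measurable sets, and let $\mathcal N$ be the expected number of its distinct traces on $2n$ independent points with law $P$. Let $\mathbb P_n$ be the empirical measure of $n$ such points. For $y>0$, with probability at least $1-4\mathcal Ne^{-y/4}$, every $A\in\mathcal C$ satisfies*

$$P(A)-\mathbb P_n(A)\le\sqrt{yP(A)/n},\qquad\text{and hence}\qquad nP(A)\le2n\mathbb P_n(A)+y.$$

**Remark A.1.** Lemma A.5 is the relative deviation inequality of Vapnik (1998, Theorem 4.2); see also Cortes et al. (2019). The partition in Lemma A.1(a) follows the idea of Birman and Solomjak (1967). Lemma A.4 is a quantitative relative of Wiener's lemma in $\ell^q$, $q<1$ (Żelazko, 1960).

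**Proof of Theorem 1.** Write $\Psi=\Psi_a$, so that $J\le\Psi\le2Jn$. If $\|f-f_0\|^2\le\Psi$, then every representation of $f$ satisfies $\sum_j\kappa(h_j)\le(1+a)\Psi$, and Lemma A.2 applies. For any other $f\in\mathcal K$, apply the lemma to the point of the segment $[f_0,f]$ at distance $\sqrt\Psi$ from $f_0$, and rescale. In both cases,

$$|\langle\varepsilon,f-f_0\rangle|\le\Xi\big(\lambda^{-1/3}\sqrt\Psi\,\|f-f_0\|+\lambda^{1/3}\Psi\big),\qquad f\in\mathcal K, \tag{A.2}$$

with $E\Xi^2\le C$ uniformly in $\lambda\in(0,1]$.

The projection satisfies $\|\hat f-f_0\|^2\le\langle\varepsilon,\hat f-f_0\rangle$. Writing $R=R(f_0)$, we obtain $R\le n$ and

$$R\le E\langle\varepsilon,\hat f-f_0\rangle\le C\big(\lambda^{-1/3}\sqrt{\Psi R}+\lambda^{1/3}\Psi\big). \tag{A.3}$$

Taking $\lambda=1$ gives $R\le C\Psi$.

For the reverse inequality, choose $f=f_{\beta,h}$ such that $k=\sum_j\kappa(h_j)$ satisfies $k-a\|f-f_0\|^2\ge\Psi/2$. Perturb a component with $\kappa(h_j)\ge k/J$ as in Lemma A.3. This gives a random $f^*\in\mathcal K$ with

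$$\|f^*-f_0\|^2\le Ck,\qquad E\langle\varepsilon,f^*-f_0\rangle\ge ck.$$

For $0<t\le1$, comparing the residual sums of squares of $\hat f$ and $f_0+t(f^*-f_0)$ gives

$$2\langle\varepsilon,\hat f-f_0\rangle\ge2t\langle\varepsilon,f^*-f_0\rangle-t^2\|f^*-f_0\|^2.$$

A small constant $t$ yields $E\langle\varepsilon,\hat f-f_0\rangle\ge c\Psi$. Now choose a constant $\lambda$ in (A.3) with $C\lambda^{1/3}\le c/2$. It follows that $R\ge c'\Psi$, which proves (2.2).

Apply (2.2) with $J=1$, $d=0$ and $a=1$. For constants $c_1>0$ and $C_1\ge1$,

$$c_1\kappa(g)\le R^{\rm or}(g)\le C_1\sup_{g'\in\mathcal M}\{\kappa(g')-\|g'-g\|^2\}.$$

The first inequality shows that the supremum in (2.1) is at least $c_1\Psi_{1/c_1}$. Combine the second with

$$\|f_{\beta,h'}-f_0\|^2\le(J+1)\Big(\|f_{\beta,h}-f_0\|^2+\sum_j\|h_j'-h_j\|^2\Big).$$

This shows that the supremum is at most $C_1\Psi_{1/(C_1(J+1))}$. Both bounds are of order $R$ by (2.2), which proves (2.1). □

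The proof of Theorem 2 needs two more lemmas. Let $1<p<2$ and $q=2-p$, and fix a positive integer $D$. Let $T_1,\dots,T_J:[0,1)\to\mathbb Z$ be bounded and nondecreasing.

Divide $[0,1)$ into $m$ half-open grid intervals of length $\delta=1/m$. A grid interval on which $T_j$ is not constant is a *mixed cell* of coordinate $j$. The union of the grid intervals on which $T_j\equiv t$, if nonempty, is the *pure cell* of level $t$. The cells of each coordinate are intervals of length at least $\delta$, and they partition $[0,1)$.

Let $G_j(w)$ be the cell containing $w_j$. Let $\underline T_j(w)$ and $\overline T_j(w)$ be the minimum and maximum of $T_j$ on that cell. Define

$$\mathcal S_m=\sum_j\ \sum_{\text{cells }G\text{ of coordinate }j}|G|^q,\qquad Z_m(w)=\max_j|G_j(w)|^{q-1},$$

$$A_m=\Big\{\sum_j\underline T_j>D\Big\}\cup\Big\{\sum_j\overline T_j<-D\Big\}.$$

**Lemma A.6.** *Let $Q$ be as in S3. There is a constant $S^*=S^*(J,p,M,D)\ge J$ such that $\int_{A_m}Z_m\,dQ\le1$ implies $\mathcal S_m\le S^*$.*

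**Proof.** Write $\mu$ for Lebesgue measure. Hölder's inequality gives, for every measurable $B$,

$$Q(B)^p\le\mu(B)^{p-1}\int_B\varphi^p. \tag{A.4}$$

Call a product of cells an *admissible box* if it lies outside $A_m$. The *height* of a cell is the oscillation of $T_j$ on it. Pure cells have height zero, and mixed cells have height at least one. Let $\Gamma_j$ be the union of the admissible boxes whose $j$-th side is mixed and has the greatest height among the sides. We claim that

$$\text{given its other sides, a box in }\Gamma_j\text{ has at most }C_0=2D+J+1\text{ possible }j\text{-th sides.} \tag{A.5}$$

To see this, let $\omega$ be the maximum of one and the other heights. The interval $[\underline T_j,\overline T_j]$ has length at least $\omega$. By admissibility, it must meet a fixed interval of length at most $(2D+J-1)\omega$. For distinct cells, the intervals $[\underline T_j,\overline T_j]$ have disjoint interiors by monotonicity. This proves (A.5).

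*Pure cells.* Let $\pi_j(t)$ be the length of the pure cell of level $t$, or zero if there is none. Put

$$\rho_j(t)=\sum_{s:\,|s+t|\le D}\big(\mathop{*}_{i\ne j}\pi_i\big)(s),\qquad g_j(t)=\pi_j(t)\,1\{\pi_j(t)\ge\eta\rho_j(t)\},$$

where $\eta=[(2D+1)(6J+3)^J]^{-1}$.

Let $G$ be a pure cell of coordinate $j$ and level $t$ with $g_j(t)>0$, and let $B_G=\{w_j\in G\}\setminus A_m$. The boxes in $B_G$ with only pure sides have total volume $|G|\rho_j(t)$. Every other box in $B_G$ lies in some $\Gamma_i$ with $i\ne j$. By (A.5),

$$\mu(B_G)\le|G|\big(\rho_j(t)+JC_0\delta\big)\le C|G|^2.$$

If $Q(B_G)\ge|G|/2$, then (A.4) gives $|G|^q\le C\int_{B_G}\varphi^p$. Otherwise, since $Q$ has uniform marginals, $Q(\{w_j\in G\}\cap A_m)\ge|G|/2$. In that case

$$|G|^q\le2\int_{\{w_j\in G\}\cap A_m}Z_m\,dQ.$$

Summing over $G$ gives $\sum_tg_j(t)^q\le CM+2$.

Let $u$ be the uniform distribution on $\{-D,\dots,D\}$, and set

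$$\pi(t)=\frac1{2J+1}\Big[u(t)+\sum_j\big(\pi_j(t)+\pi_j(-t)\big)\Big].$$

Define $g$ in the same way, with $g_j$ in place of $\pi_j$. Both functions have mass at most one, and $\sum_tg(t)^q\le C$. Moreover,

$$\pi_j\le g_j+\eta\rho_j,\qquad\rho_j(\pm t)\le(2D+1)(2J+1)^J\pi^{*J}(t).$$

Hence $\pi\le g+3^{-J}\pi^{*J}$, and Lemma A.4 gives

$$\sum_j\sum_t\pi_j(t)^q\le C. \tag{A.6}$$

*Mixed cells.* Let their total number be $y\delta^{-q}$, so that they contribute $y$ to $\mathcal S_m$. Let $\Gamma$ be the set on which some coordinate lies in a mixed cell. The uniform marginals give $y\delta^{1-q}\le JQ(\Gamma)$. On $\Gamma$ we have $Z_m=\delta^{q-1}$, so $Q(\Gamma\cap A_m)\le\delta^{1-q}$. The rest of $\Gamma$ is $\bigcup_j\Gamma_j$.

Fix $j$. For a choice of pure cells in all the other coordinates, let $r$ be the product of their lengths. By (A.6), the sum of $r^q$ over all such choices is at most $C$. We use (A.5) for each of three kinds of box in $\Gamma_j$.

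1. Boxes with another mixed side have total volume at most $C_0\delta\cdot y\delta^{1-q}=C_0y\delta^p$.
2. Boxes whose other sides are pure, with $r\le\delta$, have total volume at most $C_0\delta\cdot\delta^{1-q}\sum r^q\le C\delta^p$.
3. There are at most $C\delta^{-q}$ choices of pure sides with $r>\delta$. The corresponding boxes involve at most $C\delta^{-q}$ mixed cells of coordinate $j$, so their $Q$-measure is at most $C\delta^{1-q}$.

Apply (A.4) to the first two kinds, and recall that $p-1=1-q$. We obtain

$$y\delta^{1-q}\le C(1+y)^{1-1/p}\delta^{1-q}.$$

Thus $y\le C$. Together with (A.6), this proves the lemma. □

**Lemma A.7.** *Suppose that S3 holds with $1<p<2$. There is an event determined by $W_1,\dots,W_n$, of probability at least $1-Ce^{-cn^q}$, on which*

$$\sum_j\sum_tn_{jt}^q\le C(n^q+b)$$

*for all bounded nondecreasing integer-valued $T_1,\dots,T_J$. Here*

$$n_{jt}=\#\{i:T_j(W_{ij})=t\},\qquad b=\#\Big\{i:\Big|\sum_jT_j(W_{ij})\Big|>D\Big\},$$

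*and the constants depend only on $J,p,M,D$ and $\theta$.*

**Proof.** Choose $\eta_0>0$ so that $\eta_0\sum_{s\ge0}(s+3)2^{-s(1-q)}\le\theta$. Let $L\ge1$ be a large constant, specified below. We consider the powers of two $m\le n/L$ and put $r_m=nm^{q-1}$. Note that $r_m\ge n^q\ge m^q$.

*The event.* Let $\mathfrak P_m$ be the family of $J$-tuples of interval partitions of $[0,1)$, with endpoints in $m^{-1}\mathbb Z$, whose cells satisfy $\sum|G|^q\le2S^*$. Such a tuple has $N\le2S^*m^q$ cells.

Choose $K$ with $\sum_{k\ge1}e^{-Kk^q}\le1/2$. The sum of $\exp(-K\sum_lk_l^q)$ over all nonempty finite sequences of positive integers is then at most one. Applying this to the sequences of lengths $m|G|$ gives

$$|\mathfrak P_m|\le\exp(2KS^*m^q). \tag{A.7}$$

Fix a tuple in $\mathfrak P_m$. For $s\ge0$, let $B_s=\{w:\min_j|G_j(w)|<2^{s+1}/m\}$. The uniform marginals give $P(B_s)\le N2^{s+1}/m$.

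The additive step functions on this tuple form a space of dimension at most $N$. Let $\mathcal C_s$ consist of the sets $B_s\cap(\{F>0\}\cup\{F'>0\})$ with $F,F'$ in that space. Suppose that $z$ of $2n$ sample points fall in $B_s$. By Sauer's lemma, the number of traces of $\mathcal C_s$ is at most

$$\Big(\sum_{l\le N}\binom zl\Big)^2\le x^{-2N}(1+x)^{2z},\qquad0<x\le1.$$

Take $x=m/(2^{s+1}n)$. Since $E(1+x)^{2z}\le\exp(6nP(B_s)x)\le e^{6N}$, the expected number of traces is at most $(2^{s+1}n/m)^{2N}e^{6N}$.

By (A.7), the logarithm of the sum of these expectations over $\mathfrak P_m$ is at most $C(s+1)m^q\log(en/m)$. Since $r_m=m^q(n/m)$, we can choose $L$ so that this is at most $(s+1)\eta_0r_m/8$ whenever $m\le n/L$. Lemma A.5 and a union bound now give

$$nP(B)\le2n\mathbb P_n(B)+(s+1)\eta_0r_m \tag{A.8}$$

for all tuples, all $s$ and all $B\in\mathcal C_s$, except with probability $Ce^{-cr_m}$.

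For each tuple, also define $\chi(w)=\sum_j(m|G_j(w)|)^{q-1}$. This function takes values in $[0,J]$, and $nE\chi(W)\le2S^*r_m$. Chernoff's bound and (A.7) give, for a large enough $C$,

$$\sum_i\chi(W_i)\le Cr_m \tag{A.9}$$

for all tuples, except with probability $e^{-r_m}$.

The numbers $r_m$ grow geometrically as $m$ is halved. Hence (A.8) and (A.9) hold for all $m$ under consideration with probability at least $1-Ce^{-cn^q}$. We work on this event.

*Induction over the grids.* Fix $T_1,\dots,T_J$. If $n<L$ or $b>\eta_0n$, the conclusion follows from $\sum_{j,t}n_{jt}^q\le Jn$. Otherwise, let $\bar m$ be the largest power of two with $\bar m\le n/L$ and $b\le\eta_0r_{\bar m}$. By maximality, $r_{\bar m}\le C(n^q+b)$.

We show that $\mathcal S_m\le S^*$ for all powers of two $m\le\bar m$. We have $\mathcal S_1=J$. When the grid is refined, the old mixed cells are halved and some pieces are then merged. Subadditivity of $x^q$ therefore gives $\mathcal S_m\le2\mathcal S_{m/2}$. By the induction hypothesis, the tuple of cell partitions at level $m$ belongs to $\mathfrak P_m$.

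We have $A_m\cap B_s\in\mathcal C_s$ and $n\mathbb P_n(A_m)\le b\le\eta_0r_m$. Also,

$$Z_m\le m^{1-q}\sum_{s\ge0}2^{-s(1-q)}1_{B_s}.$$

Using $Q\le P/\theta$ and (A.8), we get

$$\int_{A_m}Z_m\,dQ\le\frac{m^{1-q}}{\theta n}\sum_{s\ge0}2^{-s(1-q)}(s+3)\eta_0r_m\le1.$$

Lemma A.6 gives $\mathcal S_m\le S^*$, which completes the induction.

*Conclusion.* Take $m=\bar m$. Let $n_G$ be the number of observations in the cell $G$, and put $k_G=m|G|$. Mixed cells have $k_G=1$, and every cell satisfies $n_G^q\le k_G^q+n_Gk_G^{q-1}$. By (A.9),

$$\sum_{j,t}n_{jt}^q\le\sum_{G\ \rm pure}n_G^q+\sum_{G\ \rm mixed}n_G\le m^q\mathcal S_m+\sum_i\chi(W_i)\le Cr_m\le C(n^q+b).\qquad\square$$

**Proof of Theorem 2.** By Jensen's inequality, S3 with $p>5/3$ implies S3 with $p=5/3$. We may therefore assume that $p\le5/3$, so that $q\ge1/3$. Choose an integer

$$D\ge V+J+1+\sup\{|x'(\beta-\beta')|:x\in[-1,1]^d,\ \beta,\beta'\in\mathscr B\}.$$

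Given $(\beta,h)$, extend each $h_j$ to a bounded nondecreasing function on $[0,1)$, and put $T_j=\lfloor h_j\rfloor$. If $|\sum_jT_j(W_{ij})|>D$, then $|f_{\beta,h}(i)-f_0(i)|>1$. Hence $b\le\|f_{\beta,h}-f_0\|^2$.

On the event of Lemma A.7, Lemma A.1(b) gives, simultaneously for all $(\beta,h)$,

$$\sum_j\kappa(h_j)\le C\sum_{j,t}n_{jt}^{1/3}\le C\sum_{j,t}n_{jt}^q\le C_2\big(n^q+\|f_{\beta,h}-f_0\|^2\big).$$

Thus

$$\Psi_{C_2}\le C_2n^q \tag{A.10}$$

on that event. By Theorem 1, the conditional risk there is at most $Cn^q$. Off the event it is at most $n$. Since $ne^{-cn^q}\le C$, we obtain $E\|\hat f-f_0\|^2\le Cn^q$, which is (2.3). □

**Proof of Corollary 1.** Let $k_n=n^{\max\{1/3,\,2-p\}}$, so that $k_n=o(\sqrt n)$, and put $\gamma_n=\hat\beta_n-\beta_0$. Let $\mathbf X$ and $\mathbf U$ be the matrices with rows $X_i'$ and $(X_i-E(X_i|W_i))'$. By (A.2) and (A.10),

$$\|\hat f-f_0\|^2\le\langle\varepsilon,\hat f-f_0\rangle=O_P(k_n). \tag{A.11}$$

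Given the $W_i$, each column of $\mathbf U$ has independent, bounded, centered entries. We may therefore apply (A.2) with that column in place of $\varepsilon$, in the model without a linear part. Since $\|\hat H-H_0\|\le\|\hat f-f_0\|+C\sqrt n\|\gamma_n\|$, this gives

$$\mathbf U'(\hat H-H_0)=O_P(k_n)+O_P(\sqrt{nk_n})\|\gamma_n\|.$$

Also $\mathbf U'\mathbf X/n\to\Sigma$ in probability, so

$$\mathbf U'(\hat f-f_0)=n(\Sigma+o_P(1))\gamma_n+O_P(k_n). \tag{A.12}$$

The left side is $O_P(\sqrt{nk_n})$ by (A.11). Hence $\gamma_n=o_P(1)$. With probability tending to one, $\hat\beta_n$ is therefore interior to $\mathscr B$, and the residual $e=Y-\hat f$ satisfies $\mathbf X'e=0$.

Optimality over the additive cone gives $\langle e,\hat H\rangle=0$, and $\langle e,H\rangle\le0$ for every $H$ in that cone. If $\zeta$ is a column of $\mathbf X-\mathbf U$, then both vectors $C_\zeta H_0\pm\zeta$ belong to the cone. Therefore

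$$|\langle e,\zeta\rangle|\le-C_\zeta\langle e,H_0\rangle=C_\zeta\langle e,\hat f-f_0\rangle\le C_\zeta\langle\varepsilon,\hat f-f_0\rangle=O_P(k_n).$$

Thus $\mathbf U'e=O_P(k_n)$. Equation (A.12) becomes

$$\mathbf U'\varepsilon=n(\Sigma+o_P(1))\gamma_n+o_P(\sqrt n),$$

and the central limit theorem completes the proof. □

**Proof of Theorem 3.** Condition on the design, and suppose that a linear space $\mathcal L$ satisfies $\mathcal K+\mathcal L=\mathcal K$. The residual is then orthogonal to $\mathcal L$. Hence $\Pi_{\mathcal L}(\hat f-f_0)=\Pi_{\mathcal L}\varepsilon$, and

$$R(f_0)\ge\dim\mathcal L\quad\text{for every }f_0\in\mathcal K. \tag{A.13}$$

Call $s$ a *cut* if $1\{W_{i1}\ge s\}=1\{1-W_{i2}\ge s\}$ for all $i$. This indicator vector is nondecreasing in the first coordinate, and its negative is nondecreasing in the second. We may therefore take $\mathcal L$ to be the span of the indicator vectors of the cuts. As before, $q=2-p$.

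(i) Use the design of Section 3 with $K=\lfloor\min\{M-1,1\}n^q\rfloor$ intervals of length $1/n$ and one interval covering the remainder. By (3.1), $\int\varphi^p\le1+Kn^{-q}\le M$. All interval endpoints are cuts, so $\dim\mathcal L$ is at least the number of occupied intervals. Its expectation is at least $(1-e^{-1})K$. Now apply (A.13).

(ii) Let $\Delta_1,\Delta_2,\dots$ partition $[0,1)$ from left to right, with lengths $\delta_k$ proportional to $\{k\log^2(k+1)\}^{-1/q}$. Spread the law of $(W_1,1-W_2)$ uniformly on each rectangle $\Delta_k\times\Delta_l$, with masses

$$P_{kl}=2^{-k-l}\delta_k\delta_l\quad(k\ne l),\qquad P_{kk}=\delta_k-\sum_{l\ne k}P_{kl}.$$

Take the other coordinates independent and uniform. The marginals are uniform, and $P_{kk}\in[\delta_k/2,\delta_k]$. Thus $\int\varphi^p\le1+\sum_k\delta_k^q<\infty$. A compact subset of the open cube involves only finitely many rectangles, which gives the stated local bounds on $\varphi$.

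Put $k_0=\lceil2\log_2n\rceil$. Except with probability $n2^{-k_0}\le1/n$, no observation falls in a rectangle with $k\ne l$ and $\max\{k,l\}>k_0$. In that case, the endpoints of every $\Delta_k$ with $k>k_0$ are cuts.

At least $cn^q/\log^2n$ indices satisfy $n\delta_k\ge1$, and each of these intervals is occupied with probability at least $1-e^{-1}$. Hence

$$E\dim\mathcal L\ge cn^q/\log^2n-k_0-1.$$

The claim follows from (A.13).

(iii) We bound the maximum risk from below by a Bayes risk. Suppose that, given the design, $H_0$ takes one of two values on each of several disjoint groups of observations, according to independent fair coins. Consider a group of size $n_l$ whose two values differ by $\Delta$. If $n_l\Delta^2$ lies between two positive constants, the Gaussian two-point testing bound shows that this group contributes at least a positive constant to $E\|\tilde f-f_0\|^2$.

For $p<5/3$, use the design of part (i). Let $H_0$ equal $\pm V$ on each short interval, according to independent signs, and zero on the long interval. Each such function is a linear combination of cut indicators, so it is additive isotonic on the support of the design. Each short interval contains exactly one observation with probability at least $e^{-1}$. The Bayes risk is therefore at least $cK\ge c'n^{2-p}$.

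For $p\ge5/3$, use the independent design and divide the first coordinate into $k=\lceil n^{1/3}\rceil$ equal intervals. On the $l$-th interval, put $H_0=V(l-1+\omega_l)/k$, with independent fair $\omega_l\in\{0,1\}$. This function is nondecreasing and bounded by $V$. For large $n$, each interval has $n/(2k)\le n_l\le2n/k$ with probability at least $1/2$, and then $n_l(V/k)^2\asymp1$. The Bayes risk is therefore at least $cn^{1/3}$.

Dividing by $n$ completes the proof. □
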